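# Feature Selection Using Higher Moments: The Worst Case for Every Label Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature selection based on the mean squared error overlooks features that only affect the certainty of a prediction. Hinder, Brinkrolf, and Hammer showed that under Carleman's condition every relevant feature changes some conditional moment of the label. We determine how much relevance the first $d$ moments can miss, for every individual label distribution and every $d\le\infty$, with no growth condition. The answer lies between $A_d$ and $2A_d$, where $A_d$ is the integrated error of approximating step functions by polynomials in $L^1$ of the label distribution. Both constants are optimal. The key result is that a single pair of features attains the approximation error exactly, at all thresholds simultaneously. We deduce a necessary and sufficient condition for moments to find all relevant features. We also bound $A_d$ in terms of recurrence coefficients and give a guarantee for features whose effect on the moments is small but not zero.

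**Keywords:** Feature selection · Feature relevance · Trustworthy regression · Higher moments · Moment problem

## 1 Introduction

A regression model used for critical decisions has to report how certain it is. Confidence intervals and reject options depend on the whole conditional distribution of the label, so a feature that is useless for predicting the mean may still be needed.

Hinder, Brinkrolf, and Hammer [4] therefore proposed to select features for the label vector $(Y,Y^2,\dots,Y^d)$. Their main theorem says that every relevant feature is found by some power, provided $Y$ is bounded or satisfies Carleman's condition. In an application, however, $d$ is fixed, and we need to know how important an overlooked feature can be. Bounds based on the growth of moments can be far from the truth. For a Poisson label, for example, Carleman's series diverges only at a polylogarithmic rate, yet we will see that the overlooked relevance decays faster than exponentially in $d$.

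In this work, we solve the problem for each label distribution separately, up to a factor of two. Given the distribution and $d$, we construct a feature that has no effect on the first $d$ conditional moments. At every threshold, it moves the conditional distribution function at least half as much as any other such feature does. The construction covers discrete, singular, and moment-indeterminate labels, and it includes $d=\infty$.

We start with the certainty measures of interest (Sect. 2) and the notions of relevance (Sect. 3), and then review earlier results (Sect. 4). We prove the main theorem (Sect. 5), derive explicit guarantees for feature selection (Sect. 6), evaluate them on standard distributions (Sect. 7), and close with a summary (Sect. 8).

## 2 Certainty Measures for Regression

We use two ways of comparing predictive distributions, given by their cumulative distribution functions (cdfs) $F$ and $F'$.

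**Quantiles:** The end points of confidence intervals are quantiles. Their displacement, averaged over all levels, is the Wasserstein distance
$$W_1(F,F')=\int_0^1|F^{-1}(s)-F'^{-1}(s)|\,\mathrm ds=\int_{\mathbb R}|F(y)-F'(y)|\,\mathrm dy .$$

**Quantile Loss:** Write $u_y=\mathbf 1_{(-\infty,y]}$. The continuous ranked probability score (CRPS) of a prediction $F$ is $\int (F(y)-u_y(Y))^2\,\mathrm dy$. It equals twice the loss of quantile regression, integrated over all levels [3].

## 3 Feature Relevance

Let $\mathbf X=(X_1,\dots,X_m)$ be the features and $Y$ a real label with distribution $\mu$ and cdf $F$. We write $X_R$ for the features with index in $R$ and $C_i$ for the complement of $\{i\}$. Let $\mathcal P_d$ be the real polynomials of degree at most $d$, and $\mathcal P_\infty$ all real polynomials. Throughout, $1\le d\le\infty$ and $\mathcal P_d\subset L^1(\mu)$.

### 3.1 Relevance and $\mathbb E$-Relevance

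The following notions are taken from [9] and [4].

**Definition 1.** *A feature $X_i$ is* relevant *to $Y$ if, for some $R\subseteq C_i$, it is not conditionally independent of $Y$ given $X_R$. It is* $\mathbb E$-relevant *to $Y$ if $\mathbb E[Y\mid X_i,X_R]\ne\mathbb E[Y\mid X_R]$ for some $R\subseteq C_i$. In both cases we say* strongly *if $R=C_i$ is possible and* weakly *otherwise.*

The result we improve is [4, Theorem 2]: if $Y$ is bounded or satisfies Carleman's condition, then every (weakly/strongly) relevant feature is (weakly/strongly) $\mathbb E$-relevant to some $Y^k$. Carleman's condition requires that
$$\beta_n=\sum_{k=1}^n\mathbb E[Y^{2k}]^{-1/(2k)}\to\infty .$$

### 3.2 Degree of Relevance

For index sets $R\subseteq S$ and $g\in L^1(\mu)$, put
$$Tg=\mathbb E[g(Y)\mid X_S]-\mathbb E[g(Y)\mid X_R].$$

**Definition 2.** *The* relevance profile *and the* degree of relevance *of the pair $(R,S)$ are*
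$$r(y)=\mathbb E|Tu_y|=\mathbb E\big|F_{Y|X_S}(y)-F_{Y|X_R}(y)\big|,\qquad \delta=\int_{\mathbb R}r(y)\,\mathrm dy=\mathbb E\,W_1(F_{Y|X_S},F_{Y|X_R}).$$
*The pair is* $d$-hidden *if $Tq=0$ for all $q\in\mathcal P_d$.*

Thus $\delta$ is the mean change of the quantiles when the features in $S\setminus R$ are removed. A feature $X_i$ is relevant if and only if some pair $(R,R\cup\{i\})$ has $\delta>0$. It is $\mathbb E$-irrelevant to all powers up to $d$ if and only if all these pairs are $d$-hidden.

## 4 Moment Methods

We discuss the closest earlier results in terms of these definitions.

**Qualitative Criteria.** Yin and Li [18] showed that an $L^2(\mu)$-dense family of label transformations captures all dependence in sufficient dimension reduction. Bisgaard and Sasvári [2] studied when factorization of mixed moments implies independence. Counterexamples to moment determinacy are commonly built from bounded functions orthogonal to all polynomials, known as Stieltjes classes [15]. Our Corollary 1 is close in spirit to these works, which do not quantify the dependence that is missed.

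**Moment Matching.** For distributions on $[-1,1]$ with $d$ common moments, [4, Corollary 3] gives $W_1\le4/\sqrt{2d-1}$. The optimal order in this class is $1/d$, due to Kong and Valiant [10]. Rigollet and Weed [13] extended this to higher Wasserstein distances and obtained the order $d^{-1/2}$ for sub-Gaussian distributions. Under general moment growth, Klebanov and Mkrtchyan [6] bounded a distance between characteristic functions by a multiple of $\beta_n^{-1/4}$; see also [7, Theorem 3.4]. Koehler and Wu [8] proved rates for polynomial approximation of smooth functions under Carleman's condition.

These are upper bounds for classes of distributions. Where matching lower bounds are given, they use specially chosen members of the class. Theorem 1 gives a matching lower bound for every prescribed distribution.

**Markov's Moment Problem.** For a fixed threshold $y$, maximizing $\int u_yh\,\mathrm d\mu$ over bounded functions $h$ with prescribed moments is a classical problem. The extremal functions are step functions with interlacing jumps [11, Chap. VII]. Steps 1 and 2 of our main proof are a self-contained version of that theory. The extremal function depends on $y$, so it only gives a feature that is worst at one threshold. Our contribution is to combine all of them into one joint distribution by means of a second feature.

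## 5 On the Gap Between the Relevance Notions

**Definition 3.** *The* approximation profile *of $\mu$ and its* area *are*
$$\varepsilon_d(y)=\inf_{q\in\mathcal P_d}\int|u_y-q|\,\mathrm d\mu,\qquad A_d=\int_{\mathbb R}\varepsilon_d(y)\,\mathrm dy .$$

We have $|\varepsilon_d(y)-\varepsilon_d(y')|\le|F(y)-F(y')|$ and $\varepsilon_d\le\min(F,1-F)$. Hence $\varepsilon_d$ is right-continuous and $A_d\le\mathbb E|Y|$. If all moments exist, dominated convergence gives $A_d\downarrow A_\infty$. A *fair sign* is a random variable that is uniform on $\{-1,1\}$.

**Theorem 1.** *Let $1\le d\le\infty$ and let $\mu$ be any distribution with $\mathcal P_d\subset L^1(\mu)$.*

*(a) For every joint distribution with $Y\sim\mu$, every $d$-hidden pair satisfies $r\le2\varepsilon_d$. If $S=R\cup\{i\}$ and $X_i$ is a fair sign independent of $X_R$, then $r\le\varepsilon_d$.*

*(b) There is a joint distribution of $(X_1,X_2,Y)$ with $Y\sim\mu$, $X_1$ uniform on $(0,1)$, and $X_2$ a fair sign independent of $X_1$, such that $X_2$ is $\mathbb E$-irrelevant to $q(Y)$ for all $q\in\mathcal P_d$ and*
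$$\mathbb E\big|F_{Y|X_1,X_2}(y)-F_{Y|X_1}(y)\big|=\varepsilon_d(y)\qquad\text{for all }y\in\mathbb R .$$

*In particular, the supremum of $\delta$ over all $d$-hidden pairs with $Y\sim\mu$ lies in $[A_d,2A_d]$.*

*Proof.* For a $d$-hidden pair and $q\in\mathcal P_d$ we have $Tu_y=T(u_y-q)$. Since $\mathbb E|Tg|\le2\mathbb E|g(Y)|$, this gives $r\le2\varepsilon_d$. If $X_i$ is a fair sign independent of $X_R$, then
$$Tg=X_i\,\mathbb E[X_i\,g(Y)\mid X_R],\tag{1}$$
so $\mathbb E|Tg|\le\mathbb E|g(Y)|$. This proves (a).

We turn to (b). If the support of $\mu$ is finite with at most $d$ points, then $\varepsilon_d=0$ by interpolation, and we take the features independent of $Y$. We exclude this case from now on.

For a nondecreasing $Q:(0,1)\to\mathbb R$ whose powers up to $d$ are integrable, put
$$V=\{q\circ Q:q\in\mathcal P_d\},\qquad \eta(s)=\inf_{v\in V}\|\mathbf 1_{(0,s]}-v\|_{L^1(0,1)} .$$
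The function $\eta$ is 1-Lipschitz and $\eta(s)\le\min(s,1-s)$. We write $g\perp V$ if $\int_0^1 gv=0$ for all $v\in V$.

In Steps 1–3, $d$ is finite and $Q$ is strictly increasing. We will use the following fact.

$(*)$ *Let $g\perp V$ be bounded. If $(0,1)$ splits into at most $d+1$ intervals, on each of which $g\ge0$ or $g\le0$, then $g=0$ a.e.*

Indeed, let $z_j$ be the at most $d$ points where the assigned sign changes. For one choice of sign, $v=\pm\prod_j(Q-Q(z_j))\in V$ satisfies $gv\ge0$, and $v\neq0$ a.e.

Suppose instead that $g\perp V$ has one sign on each of $d+2$ consecutive intervals covering $(0,1)$ and is not null. Then $g$ is non-null on each interval and its signs alternate, since otherwise two intervals could be merged.

A *sign function* is a right-continuous step function $(0,1)\to\{-1,1\}$. Let $\mathcal H$ be the set of sign functions $h\perp V$ with at most $d+2$ jumps. It is compact in $L^1$, because the jump positions range over a compact simplex and orthogonality is preserved by dominated convergence.

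The Hobby–Rice theorem [5] states that any $N$ integrable functions on $(0,1)$ are orthogonal to a common sign function with at most $N$ jumps. So there is $h_0\in\mathcal H$ with at most $d+1$ jumps. By $(*)$ it has exactly $d+1$. Let $I_0,\dots,I_{d+1}$ be its intervals of constancy.

*Step 1: For all $s$ we have $\eta(s)=\max_{h\in\mathcal H}\int_0^sh$.* The inequality "$\ge$" follows from $\int_0^sh=\int h\,(\mathbf 1_{(0,s]}-v)$ for $v\in V$. Both sides are continuous in $s$, so the set $\mathcal G$ on which they agree is closed.

Suppose $\eta(s)<\min(s,1-s)$ and let $v=q\circ Q$ be a best approximation. Every constant has error at least $\min(s,1-s)$, so $q$ is not constant. Hence $\mathbf 1_{(0,s]}-v$ has finitely many zeros. Differentiating the $L^1$-norm at its minimum shows that
$$h=\operatorname{sgn}(\mathbf 1_{(0,s]}-v)\perp V,$$
and therefore $\int_0^sh=\eta(s)$.

Let $a$ be the number of solutions of $q=1$ in $(-\infty,Q(s))$ and $b$ the number of solutions of $q=0$ in $(Q(s),\infty)$. Rolle's theorem gives $a+b-2\le d-1$. After a change at finitely many points, $h$ has at most $a$ jumps before $s$, at most $b$ after $s$, and possibly one at $s$. So $h\in\mathcal H$ and $s\in\mathcal G$.

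Next, $\eta(1/2)<1/2$. Otherwise the constant $1/2$ would be a best approximation. The same differentiation would then give a sign function with one jump orthogonal to $V$, contradicting $(*)$.

Now let $s<1/2$ with $\eta(s)=s$, and put $s^*=\max\{t\le1/2:\eta(t)=t\}$. Then $s\le s^*<1/2$ and $(s^*,1/2]\subset\mathcal G$, so $s^*\in\mathcal G$. A maximizer for $s^*$ equals $1$ on $(0,s^*)$, which shows $s\in\mathcal G$. The case $s>1/2$ with $\eta(s)=1-s$ is symmetric, because $\int_0^sh=-\int_s^1h$.

*Step 2: Every $h\in\mathcal H$ can be written as $\pm h_0(1-2\cdot\mathbf 1_B)$, where $h_0\mathbf 1_B\perp V$ and the sets $B$ are totally ordered by inclusion.* For $h=\pm h_0$ take $B=\emptyset$. Otherwise $h_0+h$ and $h_0-h$ are non-null, orthogonal to $V$, and of one sign on each $I_j$. So both are non-null on each $I_j$, which means that $h$ jumps in the interior of each $I_j$. This accounts for all of its $d+2$ jumps.

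Thus $hh_0$ jumps exactly once inside each $I_j$ and at every boundary between two of these intervals. After replacing $h$ by $-h$ if necessary, $B=\{hh_0=-1\}$ meets every $I_j$ in an initial segment. Moreover, $h_0\mathbf 1_B=(h_0-h)/2\perp V$.

For two such sets, $h_0(\mathbf 1_B-\mathbf 1_{B'})$ is orthogonal to $V$ and has one sign on each $I_j$. So it either vanishes or has alternating signs. The signs of $h_0$ also alternate, hence $\mathbf 1_B-\mathbf 1_{B'}$ has one sign on all of $(0,1)$. That is, $B$ and $B'$ are nested.

*Step 3: Turning the nested sets into a feature.* By a *triple* we mean random variables $(\Theta,\xi,U)$ such that $\xi\in\{-1,1\}$ and each of $\Theta,U$ is uniform on $(0,1)$. For $t\in[0,1]$ and $g\in L^1(0,1)$ put
$$M(t,g)=\mathbb E\big[\xi\,(1-2\cdot\mathbf 1_{\Theta\le t})\,g(U)\big].$$
Then
$$|M(t,g)|\le\|g\|_1,\qquad |M(t,g)-M(t',g)|\le2|t-t'|\,\|g\|_\infty.\tag{2}$$
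We construct a triple with
$$M(t,v)=0\quad\text{for all }t\in[0,1],\ v\in V,\tag{3}$$
$$\max_t|M(t,\mathbf 1_{(0,s]})|\ge\eta(s)\quad\text{for all }s\in[0,1].\tag{4}$$
Condition (3) is equivalent to $\mathbb E[\xi v(U)\mid\Theta]=0$ for all $v\in V$.

Enumerate the rationals in $(0,1)$ as $s_1,s_2,\dots$. Let $h_j$ be a maximizer for $s_j$ from Step 1 and $B_j$ its set from Step 2. Take $U$ uniform and put
$$\xi=h_0(U),\qquad Z=\sum_{j\ge1}2^{-j}\mathbf 1_{U\notin B_j}.$$
The events $\{U\in B_j\}$ are nested, so together with the sure event they form a $\pi$-system. For $v\in V$, the variable $\xi v(U)$ has integral zero over each of them, and hence over every event in the generated $\sigma$-algebra. So $\mathbb E[\xi v(U)\mid Z]=0$.

Let $z_j$ be the sum of $2^{-l}$ over all $l$ with $B_l\subsetneq B_j$. By nestedness, $Z\le z_j$ if $U\in B_j$, and $Z\ge z_j+2^{-j}$ otherwise. With a further independent uniform variable $W$, define
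$$\Theta=F_Z(Z-)+W\,\big(F_Z(Z)-F_Z(Z-)\big).$$
This variable is uniform, and (3) holds because $W$ is independent of $U$. For $t_j=F_Z(z_j)$ we have $\{\Theta\le t_j\}=\{U\in B_j\}$ almost surely. Thus $\xi(1-2\cdot\mathbf 1_{\Theta\le t_j})=\pm h_j(U)$, which gives (4) at $s_j$. Both sides of (4) are continuous in $s$, so it holds everywhere.

*Step 4: General $Q$ and $d=\infty$.* Every sequence of triples has a subsequence converging in distribution to a triple. Along it, $M_j(t,g)\to M(t,g)$ for $g\in C[0,1]$, because the limit satisfies $\mathbb P(\Theta=t)=0$. By (2), the convergence extends to all $g\in L^1$ and is uniform in $t$ for bounded $g$.

Let $Q$ now be the quantile function of $\mu$, and first let $d$ be finite. Apply Step 3 to $Q_j(s)=Q(s)+s/j$ and pass to a limit triple. Since $Q_j^k\to Q^k$ in $L^1$ for $k\le d$, the limit satisfies (3) by (2).

The support of $\mu$ has more than $d$ points, so $1,Q,\dots,Q^d$ are linearly independent in $L^1$. The best approximations $q_j\circ Q_j$ to $\mathbf 1_{(0,s]}$ have norm at most $2$, and it follows that the coefficients of $q_j$ stay bounded. Hence $\|q_j\circ Q_j-q_j\circ Q\|_1\to0$. The corresponding errors therefore satisfy $\liminf_j\eta_j(s)\ge\eta(s)$, and the limit satisfies (4).

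For $d=\infty$, take a limit of the triples obtained for the degrees $1,2,\dots$. For each polynomial, (3) holds from some degree on. Each finite-degree error is at least the error for $d=\infty$, so (4) also holds in the limit.

*Step 5: Conclusion.* Set $X_1=\Theta$, $X_2=\xi$, and $Y=Q(U)\sim\mu$. By (3),
$$\mathbb E[X_2\,q(Y)\mid X_1]=0\qquad\text{for all }q\in\mathcal P_d .$$
Taking $q=1$ shows that $X_2$ is a fair sign independent of $X_1$. By (1), applied with $R=\{1\}$ and with $R=\emptyset$, it is $\mathbb E$-irrelevant to each $q(Y)$. Finally, $Y\le y$ is equivalent to $U\le F(y)$. So (1) and (4) give
$$r(y)=\mathbb E\big|\mathbb E[\xi\mathbf 1_{U\le F(y)}\mid\Theta]\big|\ge\max_t|M(t,\mathbf 1_{(0,F(y)]})|\ge\eta(F(y))=\varepsilon_d(y).$$
The reverse inequality is part (a). ∎

Because (b) holds at all thresholds at once, the same features work for every weighted distance $\int|F-F'|\,w\,\mathrm dy$ with $w\ge0$. This includes distances that emphasize the tails. Neither end of the interval $[A_d,2A_d]$ can be improved, for any finite $d$:

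*Example 1.* Let $\nu_+$ and $\nu_-$ give mass $2^{-d}\binom{d+1}{j}$ to the even and the odd $j\in\{0,\dots,d+1\}$, respectively. The signed measures on these points that annihilate $\mathcal P_d$ are the multiples of $\nu_+-\nu_-$. Put $D=|F_{\nu_+}-F_{\nu_-}|$ and $\mu=\alpha\nu_++(1-\alpha)\nu_-$ with $0<\alpha\le1/2$. Duality between $L^1$ and $L^\infty$ gives $\varepsilon_d=\alpha D$.

If the only feature is the parity of $Y$, it is $d$-hidden and has $r=2\alpha(1-\alpha)D$. So $\delta/A_d\to2$ as $\alpha\to0$.

For any $d$-hidden pair, $\mathbb P_{Y|X_S}-\mathbb P_{Y|X_R}=c\,(\nu_+-\nu_-)$ with $c=T\mathbf 1_{\text{even}}$. This is a $[0,1]$-valued variable minus its conditional mean, so $\mathbb E|c|\le1/2$. For $\alpha=1/2$ the supremum of $\delta$ therefore equals $A_d$.

We now obtain the exact form of [4, Theorem 2].

**Corollary 1.** *Let $\mu$ have finite moments of all orders. The following are equivalent:*

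1. *For every joint distribution with $Y\sim\mu$, each (weakly/strongly) relevant feature is (weakly/strongly) $\mathbb E$-relevant to some $Y^k$.*
2. *$A_\infty=0$.*
3. *The polynomials are dense in $L^1(\mu)$.*

*Moreover, if a pair $(R,R\cup\{i\})$ has $\delta>2A_d$, then $X_i$ is $\mathbb E$-relevant to $Y^k$ for some $k\le d$, with the same $R$.*

*Proof.* The last claim is Theorem 1(a). With $d=\infty$ it shows that 2 implies 1. Here we use that a weakly relevant feature is independent of $Y$ given $X_{C_i}$, so it is not strongly $\mathbb E$-relevant to any power. If $A_\infty>0$, the feature $X_2$ of Theorem 1(b) is strongly relevant and violates 1.

By right-continuity, $A_\infty=0$ means that every $u_y$ lies in the closure of the polynomials. The $u_y$ span a dense subspace of $L^1(\mu)$, so 2 and 3 are equivalent. ∎

By Naimark's theorem [1, Sect. 2.3], condition 3 holds exactly if $\mu$ is an extreme point of the set of distributions with the same moments. This covers all determinate distributions. It also covers the N-extremal solutions of indeterminate moment problems, none of which satisfies Carleman's condition.

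## 6 Application: Guarantees for Moment Feature Relevance

Theorem 1 reduces the choice of $d$ to a question about the label alone. We now give a bound that can be computed from finitely many moments.

Assume that $\mathbb E[Y^{2n}]<\infty$ and that the support of $\mu$ has more than $n$ points; for smaller supports $A_{2n}=0$. Let $p_0=1,p_1,\dots,p_n$ be the orthonormal polynomials of $\mu$, with leading coefficients $\ell_k>0$. The numbers $a_k=\ell_{k-1}/\ell_k$ are the off-diagonal coefficients of their three-term recurrence. Put
$$\tau_n=\sum_{k=1}^n\frac1{a_k},\qquad\lambda_n(x)=\Big(\sum_{k=0}^np_k(x)^2\Big)^{-1}.$$
The Christoffel function $\lambda_n(x)$ is the minimum of $\int p^2\,\mathrm d\mu$ over $p\in\mathcal P_n$ with $p(x)=1$. The minimizer $\kappa_x$ is unique [1].

Estimating the approximation of step functions by $\lambda_n$ is classical [12, Sect. 4]. The first lemma is a version of the Chebyshev–Markov–Stieltjes construction, proved by the Laplace transform technique used by Holt and Vaaler [17].

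**Lemma 1.** *For every $x$ there are $q_1\in\mathcal P_n$ and $q_2\in\mathcal P_{2n}$ with $|u_x-q_1|\le|\kappa_x|/2$ and $|u_x-q_2|\le\kappa_x^2/2$ on $\mathbb R$.*

*Proof.* By translation, let $x=0$. All zeros of $\kappa_0$ are real. Otherwise we could replace a factor $|1-by|^2$ with $b\notin\mathbb R$ by $(1-y\operatorname{Re}b)^2$ and obtain a second minimizer. It therefore suffices to find, for each $P(z)=\prod_j(1-b_jz)$ with real $b_j\neq0$, a polynomial $q$ with $\deg q\le\deg P$ and $|u_0-q|\le|P|/2$.

For $P=1$ take $q=1/2$. Otherwise let $Z=\sum_jb_jE_j$ with independent standard exponential variables $E_j$. Put $\alpha=\mathbb P(Z<0)$ and
$$L_-(z)=\mathbb E[e^{zZ};Z<0],\qquad L_+(z)=\mathbb E[e^{zZ};Z>0].$$
In a strip around the imaginary axis both functions are holomorphic and $L_-+L_+=1/P$. Hence $PL_-$ on the right half-plane and $1-PL_+$ on the left half-plane form one entire function $q_0$. It is bounded by $1+|P|$, so it is a polynomial of degree at most $\deg P$.

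For real $z>0$ we have $0\le L_-\le\alpha$, and for $z\le0$ we have $0\le L_+\le1-\alpha$. So $q_0-u_0$ equals $P$ times a function with values in $[\alpha-1,\alpha]$. Take $q=q_0-(\alpha-\frac12)P$. ∎

For sufficiently regular recurrence coefficients, $\tau_n\lambda_n$ is known to converge pointwise [16]. The next inequality needs no regularity. Its proof rests on a variant of Carmona's formula [14].

**Lemma 2.** $\int_{\mathbb R}\lambda_n(x)\,\mathrm dx\le2\pi/\tau_n$.

*Proof.* Let $g_k=p_k^2+p_{k-1}^2$. We first show that $\int\mathrm dx/g_k=\pi a_k$. By the Christoffel–Darboux formula, $\operatorname{Im}(p_k/p_{k-1})>0$ in the upper half-plane, and the two polynomials have no common zero. So
$$f=\frac1{p_k\,(p_k+\mathrm ip_{k-1})}$$
is holomorphic on the closed upper half-plane, except for simple poles at the real zeros $x_j$ of $p_k$. Also $f=O(|z|^{-2})$, and $\operatorname{Re}f=1/g_k$ on the real line. Contour integration gives
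$$\int\frac{\mathrm dx}{g_k}=\operatorname{Re}\Big(\pi\mathrm i\sum_j\operatorname{Res}_{x_j}f\Big)=\pi a_k\sum_j\frac1{a_k\,p_k'(x_j)\,p_{k-1}(x_j)}=\pi a_k,$$
because the last summands are the Gauss quadrature weights of $\mu$, which add up to one.

Since $\sum_{k=1}^ng_k\le2/\lambda_n$, the Cauchy–Schwarz inequality yields
$$\tau_n^2\,\lambda_n\le2\sum_{k=1}^n\frac1{a_k^2\,g_k}.$$
The right side has integral $2\pi\tau_n$. ∎

**Theorem 2.** *We have $A_{2n}\le\pi/\tau_n\le e\pi/\beta_n$. Moreover, every $2n$-hidden pair satisfies $\delta\le\pi/\tau_n$.*

*Proof.* Lemma 1 gives $\varepsilon_{2n}\le\lambda_n/2$, so $A_{2n}\le\pi/\tau_n$ by Lemma 2.

The product $a_1\cdots a_k=1/\ell_k$ is the least $L^2(\mu)$-norm of a monic polynomial of degree $k$. It is therefore at most $\mathbb E[Y^{2k}]^{1/2}$. Carleman's inequality $\sum_k(x_1\cdots x_k)^{1/k}\le e\sum_kx_k$, applied with $x_k=1/a_k$, gives $\beta_n\le e\tau_n$.

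For a $2n$-hidden pair, take $q_2$ from Lemma 1 at $y$ and put $N=\mathbb E[(u_y-q_2)(Y)\mid X_S]$. Then $Tu_y=N-\mathbb E[N\mid X_R]$ and
$$|N|\le\tfrac12\mathbb E[\kappa_y(Y)^2\mid X_S]=\tfrac12\mathbb E[\kappa_y(Y)^2\mid X_R].$$
The right side also bounds the conditional standard deviation of $N$ given $X_R$. Taking expectations gives $r(y)\le\lambda_n(y)/2$, and Lemma 2 completes the proof. ∎

In particular, Carleman's condition forces $A_\infty=0$, so [4, Theorem 2] is a special case of Corollary 1.

Wrapper methods compare losses rather than test exact equalities. For a pair $(R,S)$, the optimal expected CRPS improves by $\gamma=\int\mathbb E[(Tu_y)^2]\,\mathrm dy$ when $X_R$ is enlarged to $X_S$. The optimal mean squared error for a label vector $\Phi(Y)$ improves by $\Gamma=\mathbb E\|T\Phi\|^2$. A suitable polynomial transformation makes the two gains close for all pairs at once.

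**Theorem 3.** *Let $c(y)=(\int u_yp_k\,\mathrm d\mu)_{k=1}^n$, $G=\int c(y)c(y)^\top\mathrm dy$, and $\Phi=G^{1/2}(p_1,\dots,p_n)^\top$. For every joint distribution with $Y\sim\mu$ and all $R\subseteq S$,*
$$\big|\sqrt\gamma-\sqrt\Gamma\big|\le\sqrt{\frac{\pi}{2\tau_n}} .$$

*Proof.* The matrix $G$ is finite, since $\|c\|^2\le F(1-F)$ by Bessel's inequality. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal P_n$. As $T1=0$,
$$\Gamma=\sum_{j,k}G_{jk}\,\mathbb E[Tp_j\,Tp_k]=\int\mathbb E[(T\Pi u_y)^2]\,\mathrm dy .$$
The operator $T$ is a difference of nested orthogonal projections and hence an $L^2$-contraction. The triangle inequality in $L^2(\mathbb P\otimes\mathrm dy)$ and Lemmas 1 and 2 give
$$\big|\sqrt\gamma-\sqrt\Gamma\big|^2\le\int\|u_y-\Pi u_y\|_{L^2(\mu)}^2\,\mathrm dy\le\frac14\int\lambda_n(y)\,\mathrm dy\le\frac{\pi}{2\tau_n}.\qquad∎$$

## 7 Evaluation on Standard Distributions

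**Bounded Labels.** Let $|Y|\le1$. Comparison with the monic Chebyshev polynomial gives $a_1\cdots a_n\le2^{1-n}$. By the inequality of arithmetic and geometric means, $\tau_n\ge n\,2^{1-1/n}\ge2n-2\ln2$. This recovers the known upper bound of order $1/d$ [10].

If $\mu$ also has a density bounded by $b$, this order is attained for $\mu$ itself. Take $h_0$ from the proof of Theorem 1 and put $H(s)=\int_0^sh_0$. Then $\varepsilon_d\ge|H\circ F|$, and $H$ has slope $\pm1$ on each $I_j$. So
$$A_d\ge\frac1b\int_0^1|H|\ge\frac1b\sum_j\frac{|I_j|^2}4\ge\frac1{4b(d+2)} .$$

**Gaussian and Exponential Labels.** The standard normal distribution has $a_k=\sqrt k$, and the standard exponential distribution has $a_k=k$. By Theorem 2, a $2n$-hidden pair has degree of relevance at most $\pi/(2\sqrt{n+1}-2)$ and $\pi/\ln(n+1)$, respectively.

**Count Labels.** For a Poisson label with mean $\theta$ and finite $d$,
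$$e^{-2\theta}\,\frac{2^d\theta^{d+1}}{(d+1)!}\le A_d\le\frac{2^d\theta^{d+1}}{(d+1)!}.$$
For the upper bound, let $q_y\in\mathcal P_d$ interpolate $u_y$ at $0,\dots,d$. With the forward difference $\Delta$, Newton's formula gives, for integers $k\ge0$,
$$u_y(k)-q_y(k)=\sum_{j=0}^{k-d-1}\binom{k-1-j}{d}\Delta^{d+1}u_y(j).$$
Here $|\Delta^{d+1}u_y(j)|=\binom d{\lfloor y\rfloor-j}$, whose integral over $y$ is $2^d$. Hence $A_d\le2^d\,\mathbb E\binom Y{d+1}=2^d\theta^{d+1}/(d+1)!$.

For the lower bound, let $\rho$ be the signed measure on $\{0,\dots,d+1\}$ with masses
$$\rho\{j\}=(-1)^j\mu\{j\}\,\mu\{d+1-j\}=e^{-2\theta}\frac{\theta^{d+1}}{(d+1)!}(-1)^j\binom{d+1}j .$$
It annihilates $\mathcal P_d$ and satisfies $|\rho|\le\mu$. So $\varepsilon_d(y)\ge|\int u_y\,\mathrm d\rho|$, and integration over $y$ gives the claim.

For this label, $\beta_n$ only grows like $(\ln n)^2$. The true worst case is thus far smaller than a bound based on moment growth suggests.

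**Log-Normal Labels.** For the standard log-normal distribution, Stieltjes' function $\sin(2\pi\ln y)$ is bounded and orthogonal to all polynomials. Hence $A_\infty>0$. Theorem 1(b) gives a strongly relevant feature of degree $A_\infty$ that no moment detects.

## 8 Conclusion

We determined, for every label distribution and every number of moments, how much relevance moment-based feature selection can overlook. The answer is exact for a fair binary feature that is independent of the retained ones, and it holds within an optimal factor of two for arbitrary features. It yields a necessary and sufficient replacement for Carleman's condition. We also gave explicit bounds and a label transformation whose mean squared error tracks the quantile loss. All statements concern population quantities; the additional error from estimating conditional moments on a finite sample is not covered.

## References

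1. Akhiezer, N.I.: The Classical Moment Problem and Some Related Questions in Analysis. Oliver & Boyd, Edinburgh (1965)
2. Bisgaard, T.M., Sasvári, Z.: When does $E(X^k\cdot Y^l)=E(X^k)\cdot E(Y^l)$ imply independence? Stat. Probab. Lett. **76**, 1111–1116 (2006)
3. Gneiting, T., Ranjan, R.: Comparing density forecasts using threshold- and quantile-weighted scoring rules. J. Bus. Econ. Stat. **29**, 411–422 (2011)
4. Hinder, F., Brinkrolf, J., Hammer, B.: Feature selection for trustworthy regression using higher moments. In: ICANN 2022. LNCS, vol. 13532, pp. 76–87. Springer (2022)
5. Hobby, C.R., Rice, J.R.: A moment problem in $L_1$ approximation. Proc. Am. Math. Soc. **16**, 665–670 (1965)
6. Klebanov, L.B., Mkrtchyan, S.T.: Estimation of the closeness of distributions in terms of identical moments. J. Sov. Math. **32**, 54–60 (1986)
7. Klivans, A., Meka, R.: Moment-matching polynomials. arXiv:1301.0820 (2013)
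8. Koehler, F., Wu, B.: Constructive approximation under Carleman's condition, with applications to smoothed analysis. arXiv preprint (2025)
9. Kohavi, R., John, G.H.: Wrappers for feature subset selection. Artif. Intell. **97**, 273–324 (1997)
10. Kong, W., Valiant, G.: Spectrum estimation from samples. Ann. Stat. **45**, 2218–2247 (2017)
11. Krein, M.G., Nudel'man, A.A.: The Markov Moment Problem and Extremal Problems. AMS, Providence (1977)
12. Lubinsky, D.S.: A survey of weighted approximation for exponential weights. arXiv:math/0701099 (2007)
13. Rigollet, P., Weed, J.: Uncoupled isotonic regression via minimum Wasserstein deconvolution. Inf. Inference **8**, 691–717 (2019)
14. Simon, B.: Orthogonal polynomials with exponentially decaying recursion coefficients. arXiv:math/0603099 (2006)
15. Stoyanov, J.: Stieltjes classes for moment-indeterminate probability distributions. J. Appl. Probab. **41A**, 281–294 (2004)
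16. Świderski, G.: Periodic perturbations of unbounded Jacobi matrices II: formulas for density. arXiv:1602.06728 (2016)
17. Holt, J.J., Vaaler, J.D.: The Beurling–Selberg extremal functions for a ball in Euclidean space. Duke Math. J. **83**, 203–248 (1996)
18. Yin, X., Li, B.: Sufficient dimension reduction based on an ensemble of minimum average variance estimators. Ann. Stat. **39**, 3392–3416 (2011)
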